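# Exact integrability of guided proposals for incompletely observed diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion conditioned on incomplete observations can be simulated by weighting guided proposals. Van der Meulen and Schauer (2018) proved that the two laws are equivalent, which gives the weight a first moment. We determine its critical moment exponents, positive and negative. The result covers finitely many noisy or exact linear observations of a uniformly elliptic diffusion, and every linear auxiliary process satisfying the matching condition. The upper exponent always exceeds one. Its supremum over all auxiliary processes is $1+1/h$, where $h$ is the best constant in a nonlinear Hardy inequality for the diffusion coefficient. We compute $h$ for two families of models and deduce polynomial rates for Metropolis–Hastings bridge samplers.

*Keywords:* filtered bridge; guided proposal; Hardy inequality; importance weight; Metropolis–Hastings; partially observed diffusion; tail index.

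*MSC:* Primary 60J60, 65C05; secondary 60F10, 62M05.

## 1. Introduction

We study the weights that arise when a discretely observed diffusion is reconstructed by guiding. Let $X$ be the $\mathbb R^d$-valued solution of
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0,\tag{1.1}$$
where $W$ is a Brownian motion in $\mathbb R^{d'}$, and put $a=\sigma\sigma'$. Given times $0=t_0<\dots<t_n=T$, the data are the values $v_i\in\mathbb R^{m_i}$ of
$$V_i=L_iX_{t_i}+\eta_i,\qquad i=1,\dots,n.$$
The errors are independent of each other and of $X$. Each index $i$ is either *noisy*, meaning that $\eta_i$ has a density $q_i$, or *exact*, meaning that $\eta_i=0$ and $L_i$ has rank $m_i$.

The conditional law $\mathbb P^\star$ of the path is intractable. A guided proposal has a law $\mathbb P^\circ$ that is easy to sample, and the weight $\Lambda=d\mathbb P^\star/d\mathbb P^\circ$ is known up to a constant. In applications one needs more than the existence of $\Lambda$. The variance of an importance sampling estimate of the likelihood is finite only if $\Lambda$ has a second moment, and the tail of $\Lambda$ controls how long a Metropolis–Hastings chain remains stuck. We therefore ask for which $\alpha\in\mathbb R$ the moment $\mathbb E^\circ\Lambda^\alpha$ is finite.

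### 1.1. Related work

Delyon and Hu (2006) proved equivalence for proposals with the drift of a Brownian bridge, and Marchand (2011) extended this to exact partial observations. Guiding by a linear auxiliary process is due to Schauer et al. (2017). Theorem 3.3 of Van der Meulen and Schauer (2018) gives equivalence and the form of $\Lambda$ for a noisy observation followed by an exact full one. Their Remark 3.4 conjectures a noise-free version. Exact partial observations, also of hypo-elliptic models, were later treated by Bierkens et al. (2020) and Corstanje et al. (2023), and many observation times by Mider et al. (2021). These results concern the existence of $\Lambda$ and its form.

The closest work on our question is that of Ruzayqat and Awadelkarim (2026). For bridges with a fixed endpoint and multiplicative noise, they show that Gaussian proposals and Delyon–Hu proposals can have weights of infinite variance. For the former this can happen when the noise coefficient varies by only ten percent (their Propositions 5.3 and 5.6). They also construct different proposals with bounded weights. Thus the possibility of heavy tails is known. To our knowledge, the critical exponents for linear auxiliary processes have not been determined before, even for ordinary bridges.

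The independence sampler is not geometrically ergodic when the weight is unbounded (Mengersen and Tweedie, 1996). Polynomial rates under an assumed moment condition are given by Deligiannidis et al. (2024).

### 1.2. Approach

The formula for $\log\Lambda$ contains no stochastic integral, so it can be evaluated at paths of finite energy. We show that the critical exponents are determined by comparing this value with the action of the path, as the action tends to infinity.

For the upper bound we use the entropy representation of exponential moments (Föllmer, 1985; Boué and Dupuis, 1998). As in Barashkov and Gubinelli (2020), it reduces a moment bound to a pathwise inequality. For the lower bound we change measure, as is customary in large deviation theory.

There is no small parameter in our problem, and the guiding term is singular. We deal with both difficulties by splitting a controlled proposal into a path of finite energy and a strongly damped noise. The damping uses the oblique projection of Marchand (2011). Its cost does not grow with the control, so no constant is lost.

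### 1.3. Outline of this paper

Section 2 defines the processes. The main theorem is stated and proved in section 3. In section 4 we optimise the upper exponent over the auxiliary process, and section 5 treats MCMC. Technical proofs are deferred to section 6.

### 1.4. Notation: norms and derivatives

A prime denotes transposition, $\mathrm D$ is the gradient in $x$, and $|y|_a^2=y'a^{-1}y$. The $N(0,\Sigma)$ density is $\varphi(\cdot\,;\Sigma)$. For functions of time, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the Lebesgue norms on $[0,T]$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on the model, the data and the auxiliary process. We set $1/0=\infty$.

## 2. Guided proposals for filtered bridges

**Assumption 2.1.** The functions $b$ and $\sigma$ are bounded and Lipschitz in $(t,x)$, and $a$ is uniformly elliptic. For noisy $i$, the density $q_i$ is continuous, bounded and positive, and
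$$|\log q_i(y+u)-\log q_i(y)|\le C(1+|y|+|u|)(1+|u|).\tag{2.1}$$

Gaussian, Laplace and Student densities satisfy these conditions.

By the parametrix method (Friedman, 1964, Chapters 1 and 2), $X$ has a positive continuous transition density $p$, and
$$\big|p(t,x;t+\tau,y)-\varphi\big(y-x;\tau a(t+\tau,y)\big)\big|\le C\tau^{1/4}\varphi(y-x;C\tau I).\tag{2.2}$$
In particular $p$ has a Gaussian upper bound.

For noisy $i$ put $\lambda_i(dy)=q_i(v_i-L_iy)\,dy$. For exact $i$ let $\lambda_i$ be $\det(L_iL_i')^{-1/2}$ times Lebesgue measure on the plane $\{L_iy=v_i\}$, which is a point mass if $m_i=d$.

**Definition 2.2.** Set $p(T,\cdot)=1$ and
$$p(t,x)=\int p(t,x;t_i,y)\,p(t_i,y)\,\lambda_i(dy),\qquad t\in[t_{i-1},t_i).$$
The *filtered bridge* $X^\star$ is obtained by drawing its values at $t_1,\dots,t_n$ from
$$p(0,x_0)^{-1}\prod_{i=1}^n p(t_{i-1},y_{i-1};t_i,y_i)\,\lambda_i(dy_i),\qquad y_0=x_0,$$
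and joining them by independent bridges of $X$.

By backward induction, each $p(t_i,\cdot)$ is bounded, continuous and positive. On $[t_{i-1},t_i)$, the process $X^\star$ is the Doob transform of $X$ by $p(t,x)$.

The auxiliary process is
$$d\tilde X_t=\tilde b(t,\tilde X_t)\,dt+\tilde\sigma(t)\,dW_t,\qquad \tilde b(t,x)=\tilde\beta(t)+\tilde B(t)x,\qquad\tilde a=\tilde\sigma\tilde\sigma'.$$
Its observations $\tilde V_i$ are defined like $V_i$, with $q_i$ replaced by $\tilde q_i=\varphi(\cdot\,;\Sigma_i)$. We regard the positive definite matrices $\Sigma_i$ as part of the auxiliary process.

**Assumption 2.3.** The functions $\tilde\beta,\tilde B,\tilde\sigma$ are bounded, and continuous on each $[t_{i-1},t_i)$. For exact $i$, the matrix $\tilde a$ is Lipschitz and uniformly elliptic on $[t_{i-1},t_i)$, and
$$L_ia(t_i,x)L_i'=L_i\tilde a(t_i-)L_i'\quad\text{whenever }L_ix=v_i.\tag{2.3}$$

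Both assumptions are in force throughout.

**Definition 2.4.** For $t\in[t_{i-1},t_i)$, let $\tilde p(t,x)$ be the density at $(v_i,\dots,v_n)$ of $(\tilde V_i,\dots,\tilde V_n)$ given $\tilde X_t=x$. Put $\tilde p(T,\cdot)=1$, $\tilde R=\log\tilde p$, $\tilde r=\mathrm D\tilde R$ and $\tilde H=-\mathrm D^2\tilde R$. The *guided proposal* solves
$$dX^\circ_t=(b+a\tilde r)(t,X_t^\circ)\,dt+\sigma(t,X_t^\circ)\,dW_t,\qquad X_0^\circ=x_0.\tag{2.4}$$

Singular equations such as (2.4) are solved successively on the intervals $[t_{i-1},t_i)$, each time starting from the preceding left limit. The coefficients of (2.4) are locally Lipschitz with linear growth on compact subintervals, so there is a unique strong solution on each interval. Lemma 3.3 shows that the limits exist.

### 2.1. Notation: processes and observation intervals

| Process | Description | Law |
|---|---|---|
| $X$ | unconditioned diffusion (1.1) | |
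| $X^\star$ | filtered bridge of Definition 2.2 | $\mathbb P^\star$ |
| $X^\circ$ | guided proposal (2.4) | $\mathbb P^\circ$ |
| $\tilde X$ | linear auxiliary process | |

For exact $i$ we multiply $(L_i,v_i)$ by an invertible matrix so that **both sides of (2.3) equal $I$**. This leaves $\mathbb P^\star$, $\mathbb P^\circ$ and $\tilde p/p$ unchanged.

For $t\in[t_{i-1},t_i)$ write $s=t_i-t$. If $i$ is exact, put
$$L=L_i,\qquad z=z(x)=L_ix-v_i,\qquad \Pi=\Pi(t,x)=aL'(LaL')^{-1}L.$$
If $i$ is noisy, put $L=0$, $z=0$ and $\Pi=0$. On exact intervals $L\Pi=L$, and Lipschitz continuity gives
$$La(t,x)L'=I+O(|z|+s),\qquad L\tilde a(t)L'=I+O(s).\tag{2.5}$$

### 2.2. Pulling term near an observation time

**Lemma 2.5.** *The function $\tilde r$ is affine in $x$, and*
$$\tilde r(t,x)=-L'z/s+O(1+|x|),\qquad \tilde H(t)=L'L/s+O(1).$$
*Let $t\uparrow t_i$ and $x\to y$. If $i$ is noisy, then $p(t,x)\to q_i(v_i-L_iy)\,p(t_i,y)$. If $i$ is exact and $z/\sqrt s\to\bar z$, then*
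$$s^{m_i/2}p(t,x)\to\varphi(\bar z;I)\,p(t_i,y).$$
*The same limits hold for $\tilde p$, with $\tilde q_i$ in place of $q_i$.*

The proof is in section 6.1. Within each interval, the backward equation for $\tilde p$ reads
$$\frac{\partial\tilde R}{\partial t}+\tilde b'\tilde r+\tfrac12\tilde r'\tilde a\tilde r-\tfrac12\operatorname{tr}(\tilde a\tilde H)=0.\tag{2.6}$$

## 3. Integrability result

Define
$$G=(b-\tilde b)'\tilde r+\tfrac12\tilde r'(a-\tilde a)\tilde r-\tfrac12\operatorname{tr}\big((a-\tilde a)\tilde H\big)$$
and, for a path $x$ along which $G$ is integrable,
$$F(x)=\int_0^TG(t,x_t)\,dt+\sum_{i\text{ noisy}}\log\frac{q_i}{\tilde q_i}(v_i-L_ix_{t_i}).$$

Let $\mathcal H$ be the set of absolutely continuous paths $\gamma$ with $\gamma_0=x_0$, $\dot\gamma\in L^2$, and $L_i\gamma_{t_i}=v_i$ for all exact $i$. The *action* of $\gamma\in\mathcal H$ is
$$\mathcal A(\gamma)=\frac12\int_0^T|\dot\gamma_t-b(t,\gamma_t)|^2_{a(t,\gamma_t)}\,dt-\sum_{i\text{ noisy}}\log q_i(v_i-L_i\gamma_{t_i}).$$
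Put
$$\kappa_\pm=\limsup_{\gamma\in\mathcal H,\ \mathcal A(\gamma)\to\infty}\frac{\max\{\pm F(\gamma),0\}}{\mathcal A(\gamma)}.\tag{3.1}$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3 the following hold.*

*(a) The laws $\mathbb P^\star$ and $\mathbb P^\circ$ are equivalent, and*
$$\Lambda:=\frac{d\mathbb P^\star}{d\mathbb P^\circ}=\frac{\tilde p(0,x_0)}{p(0,x_0)}\,e^{F}.$$

*(b) We have $\kappa_+<\infty$ and $\kappa_-\le1$. Moreover,*
$$\mathbb E^\circ\Lambda^\alpha<\infty\quad\text{if}\quad 1-\frac1{\kappa_-}<\alpha<1+\frac1{\kappa_+},$$
*and $\mathbb E^\circ\Lambda^\alpha=\infty$ if $\alpha<1-1/\kappa_-$ or $\alpha>1+1/\kappa_+$.*

**Remark 3.2.** The setting of Van der Meulen and Schauer (2018) is $n=2$, with the first index noisy and the second exact and full. There part (a) is their theorem, and the regularity of $q_1$ is our only additional hypothesis. With the first index exact, part (a) is the statement they conjectured; compare Bierkens et al. (2020) and Corstanje et al. (2023). We include its proof so that our exact hypotheses are covered.

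The contribution of the theorem is part (b). In particular, the weight always has a moment of order greater than one. We make no claim at the two critical exponents themselves.

### 3.1. Proof of Theorem 3.1

We first collect some estimates. Hardy's inequality states that
$$\int_0^\infty|y_\tau|^2\tau^{-2}\,d\tau\le4\int_0^\infty|\dot y_\tau|^2\,d\tau\qquad\text{if }y_0=0.$$
For $\gamma\in\mathcal H$ write $E=E(\gamma)=1+\|\dot\gamma\|_2^2$ and $\zeta_t=z(\gamma_t)$. By the Cauchy–Schwarz inequality, $\zeta_t=o(\sqrt s)$ as $t\uparrow t_i$. Hardy's inequality, Lemma 2.5 and Assumption 2.1 give
$$\sup_t|\gamma_t|+\|\zeta/s\|_2+\|\tilde r(\cdot,\gamma)\|_2\le C\sqrt E,\qquad C^{-1}E-C\le\mathcal A(\gamma)\le CE.\tag{3.2}$$
By (2.5) and Lemma 2.5, the trace term in $G$ is $O(1+|z|/s)$, and
$$|G(t,x)|\le C(1+|x|)\Big(1+|x|+\frac{|z|}s\Big)+C\,(1\wedge|z|)\frac{|z|^2}{s^2}.\tag{3.3}$$
Hence $|F(\gamma)|\le CE$.

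Let $M$ be a path with $M_0=0$ and $|M_t-M_u|\le\xi|t-u|^{9/20}$, and let $k\ge1$. Consider the deterministic equations
$$dx_t=\big((b+a\tilde r)(t,x_t)+f_t\big)\,dt+dM_t,\tag{3.4}$$
$$dN_t=-\big(kN_t+\Pi(t,x_t)N_t/s\big)\,dt+dM_t,\tag{3.5}$$
started at $x_0$ and $0$ respectively. Put $\theta=2/5$ and
$$\|N\|=\sup_{t<T}\big(|N_t|+s^{-\theta}|LN_t|\big).$$

**Lemma 3.3.** *(a) For any measurable path $x$, the solution of (3.5) has limits at all $t_i$, and $\|N\|\le C_0\,\xi\,k^{-1/20}$. The constant $C_0$ does not depend on $x$, $M$ or $k$.*

*(b) If $x$ solves (3.4) with $f\in L^2$, then $x$ also has limits at all $t_i$, and $x-N\in\mathcal H$.*

**Lemma 3.4.** *Let $x=\gamma+N$, where $\gamma\in\mathcal H$ and $N$ solves (3.5). Then $x$ solves (3.4) with*
$$f=\dot\gamma-kN-\Pi(t,x)N/s-(b+a\tilde r)(t,x).$$
*With $\varepsilon=\|N\|$ and $\mathcal R=(\varepsilon+\varepsilon^4)(E+k^2)+\sqrt E$, we have*
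$$F(x)=F(\gamma)+O(\mathcal R),\qquad \frac12\int_0^T|f_t|^2_{a(t,x_t)}\,dt=\mathcal A(\gamma)+F(\gamma)+O(\mathcal R).$$

These lemmas are proved in sections 6.2 and 6.3, and part (a) of the theorem in section 6.4.

We apply the lemmas to stochastic integrals $M$ of $\sigma$ against a Brownian motion, taking for $\xi$ the best Hölder constant. The Burkholder–Davis–Gundy inequality and Kolmogorov's criterion give
$$\mathbb E\,\xi^{40}\le C,\tag{3.6}$$
with $C$ depending only on $T$, the dimensions and the bound on $\sigma$.

**Lemma 3.5.** *Fix $\delta>0$. As $\mathcal A(\gamma)\to\infty$ in $\mathcal H$,*
$$\log\mathbb P^\star\big(|\log\Lambda-F(\gamma)|\le\delta\mathcal A(\gamma)\big)\ge-(1+\delta+o(1))\,\mathcal A(\gamma).$$

*Proof.* Call the event $B$ and take $k=\sqrt E$. For a Brownian motion $\bar W$, solve (3.5) as a stochastic differential equation for $N$, with $x=\gamma+N$ and $dM=\sigma(t,x_t)\,d\bar W$. Its coefficients are locally Lipschitz with linear growth on compact subintervals. By Lemma 3.3(a), the solution extends to $[0,T]$.

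That lemma and (3.6) give $\mathbb E\mathcal R=o(E)$. Let $Q$ be the law of $x$. By the first estimate of Lemma 3.4 and Markov's inequality, $Q(B)\to1$.

The process $x$ solves (2.4) driven by $\bar W+\int u\,dt$, where $u=\sigma'a^{-1}f$ and $|u|^2=|f|_a^2$. Therefore
$$\operatorname{KL}(Q\,|\,\mathbb P^\circ)\le\tfrac12\mathbb E\|u\|_2^2=\mathcal A(\gamma)+F(\gamma)+o(E).$$
When $\|u\|_2$ is bounded, the inequality follows from Girsanov's theorem and the fact that a measurable map does not increase relative entropy. In general, switch $u$ off when $\int_0^t|u|^2$ reaches a level $j$, let $j\to\infty$, and use lower semicontinuity of relative entropy.

Now use the entropy inequality
$$Q(B)\log\frac1{\mathbb P^\circ(B)}\le\operatorname{KL}(Q\,|\,\mathbb P^\circ)+\log2.$$
Since $\mathcal A(\gamma)+F(\gamma)=O(E)$, it gives $\log\mathbb P^\circ(B)\ge-\mathcal A(\gamma)-F(\gamma)-o(E)$. Finally, $\mathbb P^\star(B)\ge e^{F(\gamma)-\delta\mathcal A(\gamma)}\,\mathbb P^\circ(B)$. ∎

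*Proof of Theorem 3.1(b).* The bound $|F|\le CE$ and (3.2) give $\kappa_+<\infty$. Lemma 3.4 with $M=N=0$ gives $\mathcal A+F\ge-C\sqrt E$, so $\kappa_-\le1$.

*Finite moments.* Let $\alpha$ lie in the open interval. Constants may now depend on $\alpha$. By (3.1), (3.2) and $|F|\le CE$, there is a $\delta>0$ such that
$$(\alpha-1)F(\gamma)-\mathcal A(\gamma)\le-\delta E(\gamma)+C,\qquad\gamma\in\mathcal H.\tag{3.7}$$

For $R>0$ put $\Phi=\min\{R,\max\{\alpha F(X^\circ),0\}\}$. This is a bounded functional of $W$. Let $Q$ have density $e^\Phi/\mathbb Ee^\Phi$ with respect to Wiener measure. The density martingale is bounded above and away from zero. By martingale representation, it is the stochastic exponential of $\int u'dW$ for some $u$ with $\mathbb E_Q\|u\|_2^2<\infty$.

Under $Q$, the process $\bar W=W-\int u\,dt$ is a Brownian motion, and
$$\Phi-\log\mathbb Ee^\Phi=\int_0^Tu'\,d\bar W+\tfrac12\|u\|_2^2.$$
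Taking expectations gives
$$\log\mathbb Ee^\Phi=\mathbb E_Q\big[\Phi-\tfrac12\|u\|_2^2\big].\tag{3.8}$$

The path $X^\circ$ solves (3.4) with $f=\sigma u$ and $M=\int\sigma\,d\bar W$. Since $\sigma'a^{-1}\sigma$ is an orthogonal projection, $|f|_a\le|u|$. Fix $\varepsilon_0\in(0,1)$ and apply Lemma 3.3 to each path with
$$k=1+(C_0\xi/\varepsilon_0)^{20}.$$
This choice is not adapted, which is harmless because Lemmas 3.3 and 3.4 are deterministic. We obtain $X^\circ=\gamma+N$ with $\gamma\in\mathcal H$ and $\|N\|\le\varepsilon_0$. By Lemma 3.4 and (3.7),
$$\alpha F(X^\circ)-\tfrac12\|u\|_2^2\le-\delta E+C\varepsilon_0(E+k^2)+C\sqrt E.$$

Choose $\varepsilon_0$ with $C\varepsilon_0\le\delta/2$. The right side is then at most a constant times $k^2$, whatever the value of $E$. The same bound holds for $\Phi-\frac12\|u\|_2^2$. By (3.6) and (3.8), $\mathbb Ee^\Phi$ is bounded uniformly in $R$. Monotone convergence gives $\mathbb E^\circ\Lambda^\alpha<\infty$.

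*Infinite moments.* If $\alpha$ lies outside the closed interval, there are $\delta_0>0$ and a sequence in $\mathcal H$ along which $\mathcal A\to\infty$ and $(\alpha-1)F\ge(1+\delta_0)\mathcal A$. Along this sequence, Lemma 3.5 gives
$$\mathbb E^\circ\Lambda^\alpha=\mathbb E^\star\Lambda^{\alpha-1}\ge\exp\Big\{\big(\delta_0-(1+|\alpha-1|)\delta-o(1)\big)\mathcal A\Big\}.$$
For small $\delta$ the right side tends to infinity. ∎

## 4. The best exponent and a Hardy inequality

We now ask how far the choice of auxiliary process can improve the upper exponent. For exact $i$, with the normalisation of section 2.1, put
$$U_i(x)=(L_ix-v_i)'\big(L_ia(t_i,x)L_i'-I\big)(L_ix-v_i).$$
Let $h$ be the smallest nonnegative number such that
$$\int_0^\infty\frac{U_i(\omega_\tau)}{\tau^2}\,d\tau\le h\int_0^\infty|\dot\omega_\tau|^2_{a(t_i,\omega_\tau)}\,d\tau\tag{4.1}$$
for all exact $i$ and all locally absolutely continuous $\omega:[0,\infty)\to\mathbb R^d$ with $L_i\omega_0=v_i$ and $\dot\omega\in L^2$.

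By Hardy's inequality, the left side converges absolutely and $h<\infty$. The constant $h$ does not involve the drift, the starting point, the noisy observations or the auxiliary process. In dimension one, a quotient of the same form describes the speed of reaction–diffusion fronts (Benguria and Depassier, 2007).

**Theorem 4.1.** *(a) Every auxiliary process satisfying Assumption 2.3 has $\kappa_+\ge h$. If $h>0$, then $\mathbb P^\star(\Lambda>w)\ge w^{-1/h-o(1)}$ as $w\to\infty$.*

*(b) The infimum of $\kappa_+$ over these auxiliary processes equals $h$. It is attained if no index $i<n$ is exact and $q_i(y)\le Ce^{-|y|^2/C}$ for all noisy $i$. If there is a single observation, which is exact, and $a$ does not depend on time, it is attained with $\tilde b=0$ and constant $\tilde a$.*

*(c) We have $h=0$ if and only if $U_i\le0$ everywhere for all exact $i$.*

Thus the supremum of the upper exponents is $1+1/h$. If $\kappa_+=h>0$, part (a), Theorem 3.1 and Markov's inequality give the power law
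$$\mathbb P^\star(\Lambda>w)=w^{-1/h+o(1)}.\tag{4.2}$$

*Proof.* (a) We may assume $h>0$. Take $i$ and $\omega$ for which the left integral $\mathsf n$ in (4.1) is positive, and call the right integral $\mathsf d$. Since $\dot\omega\in L^2$,
$$|U_i(\omega_R)|\le C|\omega_R-\omega_0|^2=o(R).$$
Stopping $\omega$ at a large time $R$ therefore changes $\mathsf n$ and $\mathsf d$ arbitrarily little. So assume that $\omega$ is eventually constant.

Put $\gamma^\varepsilon_t=\omega_{(t_i-t)/\varepsilon}$ on the second half of $[t_{i-1},t_i]$. For small $\varepsilon$, its two end values do not depend on $\varepsilon$. Extend it to an element of $\mathcal H$ by a fixed piecewise linear path.

On this interval and for bounded $x$, Lemma 2.5 and (2.5) give
$$G(t,x)=\frac{U_i(x)}{2s^2}+O(1+|z|/s).$$
By (3.2), the remainder integrates along $\gamma^\varepsilon$ to $O(\varepsilon^{-1/2})$. Substituting $s=\varepsilon\tau$ yields
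$$F(\gamma^\varepsilon)=\frac{\mathsf n+o(1)}{2\varepsilon},\qquad\mathcal A(\gamma^\varepsilon)=\frac{\mathsf d+o(1)}{2\varepsilon}.$$
Hence $\kappa_+\ge\mathsf n/\mathsf d$. By Lemma 3.5, for fixed $\delta>0$ and all small $\varepsilon$,
$$\mathbb P^\star\Big(\log\Lambda>\frac{\mathsf n-2\delta\mathsf d}{2\varepsilon}\Big)\ge\exp\Big(-\frac{(1+2\delta)\mathsf d}{2\varepsilon}\Big).$$
Both claims follow on letting $\delta\downarrow0$ and $\mathsf n/\mathsf d\to h$.

(b) Take $\tilde b=0$ and a parameter $c\geq1$. For noisy $i$, put $\Sigma_i=cI$ and $\tilde a=cI$ on $[t_{i-1},t_i)$. For exact $i$, put $\tilde a=(1+cs)a_i$ on that interval, where $a_i=a(t_i,y_i)$ for some $y_i$ with $L_iy_i=v_i$.

Choose $c$ so large that $a\le cI$ and, on exact intervals,
$$La(t,x)L'\le La(t_i,x)L'+csI,\qquad a(t,x)\le(1+cs)\,a(t_i,x).\tag{4.3}$$
In the rest of the proof $C$ does not depend on $c$, while $C_c$ may.

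The drift and trace terms of $G$ contribute at most $C_c\sqrt E$ to $F(\gamma)$. The terms $\log(q_i/\tilde q_i)$ contribute at most $CE/c+C_c$. The quadratic term of $G$ is nonpositive on noisy intervals. It remains to bound it on exact intervals.

Put $K=K(s)=s+cs^2/2$. Conditioning on $L\tilde X_{t_i}=v_i$ gives
$$\tilde p(t,x)=\varphi(z;KI)\;\mathbb E\,\tilde p(t_i,x-a_iL'z+Y),$$
where $Y$ is centred Gaussian with a law not depending on $x$. Hence $\tilde r=-L'z/K+e$, where $e$ is the logarithmic gradient of the second factor. That factor is constant along the columns of $a_iL'$, so $La_ie=0$.

If $i=n$, then $e=0$. Otherwise $\tilde p(t_i,\cdot)$ is a mixture of translates of a Gaussian density with covariance at least $cI/C$. Mixing translates preserves an upper bound on $-\mathrm D^2\log$. Thus $0\le\tilde H(t_i)\le CI/c$, and the same bound holds after averaging over $Y$. It follows that $|e|\le C|x|/c+C_c$.

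By (4.3) and $K\ge s$,
$$\tilde r'(a-\tilde a)\tilde r\le U_i(x)/K^2+C|e||z|/s+C|e|^2.$$
By (3.2), the last two terms integrate along $\gamma$ to at most $CE/c+C_c\sqrt E$.

For the first term let $\ell=t_i-t_{i-1}$ and define $\tau(s)$ by
$$\frac1{\tau(s)}=\int_s^\ell K(u)^{-2}\,du.$$
This is an increasing bijection from $(0,\ell)$ onto $(0,\infty)$. As $dK/ds=1+cs$ is nondecreasing, $1/\tau\le1/((1+cs)K)$. Therefore
$$\frac{d\tau}{ds}=\frac{\tau^2}{K^2}\ge1+cs.$$
Apply (4.1) to $\omega_{\tau(s)}=\gamma_{t_i-s}$ and use (4.3). This gives
$$\int_{t_{i-1}}^{t_i}\frac{U_i(\gamma_t)}{K^2}\,dt\le h\int_{t_{i-1}}^{t_i}\frac{|\dot\gamma_t|^2_{a(t_i,\gamma_t)}}{1+cs}\,dt\le h\int_{t_{i-1}}^{t_i}|\dot\gamma_t|^2_{a(t,\gamma_t)}\,dt.$$

Since $b$ and the $q_i$ are bounded, $\frac12\int_0^T|\dot\gamma|_a^2\,dt\le\mathcal A+C\sqrt E$. Altogether,
$$F\le h\mathcal A+CE/c+C_c\sqrt E,$$
so $\kappa_+\le h+C/c$. This proves the first claim.

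Under the additional conditions, $e=0$ and $q_i/\tilde q_i$ is bounded for large $c$. The term $CE/c$ is then absent. For a single exact observation and time-independent $a$, (4.3) holds with $c=0$, and the same computation applies with this value.

(c) If all $U_i\le0$, then $h=0$. Suppose that $U_i(x)>0$. Let $\omega$ rest on the plane $\{L_iy=v_i\}$ until time $1$, move linearly to $x$ during $[1,1+\delta]$, and stay there. The left side of (4.1) tends to $U_i(x)$ as $\delta\downarrow0$, so $h>0$. ∎

**Example 4.2.** Let $d=n=1$ and condition on $X_T=v$. Suppose that $\sigma=\sigma(x)$ is positive and nondecreasing, and put $\mu=\sigma(\infty)^2/\sigma(v)^2$. Then
$$h=4\mu(\mu-1).$$
Indeed, with $z=(\omega-v)/\sigma(v)$ we have $U_1(\omega)\le(\mu-1)z^2$ and $|\dot\omega|_a^2\ge\dot z^2/\mu$. Hardy's inequality gives the upper bound. For the lower bound take $z_\tau=R\,(\tau\wedge1)^{1/2+\delta}$, let $R\to\infty$ using dominated convergence, and then let $\delta\downarrow0$.

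If $\mu<(1+\sqrt2)/2$, the Brownian auxiliary process therefore gives weights of finite variance. If $\mu>(1+\sqrt2)/2$, every auxiliary process gives infinite variance, however small $T$ is. The threshold is $\sigma(\infty)/\sigma(v)\approx1.0987$; compare the ten percent example of Ruzayqat and Awadelkarim (2026).

**Example 4.3.** Every upper exponent in $(1,\infty)$ occurs, in every dimension, even when $a-\tilde a$ vanishes at infinity. Let $n=1$, condition on $X_T=0$, and take $a=gI$ with
$$g(x)=\frac{\nu+(1+|x|^2)^{-1}}{\nu+(1+|x|^2)^{-4}},\qquad\nu>0.$$
The function $\Theta(x)=|x|^2/(2+2|x|^2)$ satisfies $\nu U_1=2\Theta-g|\mathrm D\Theta|^2$. Integration by parts gives $\int\Theta(\omega)\tau^{-2}d\tau=\int\mathrm D\Theta(\omega)'\dot\omega\,\tau^{-1}d\tau$. Hence
$$\int_0^\infty\Big(\frac{|\dot\omega|^2}{g}-\nu\frac{U_1}{\tau^2}\Big)d\tau=\int_0^\infty\frac1g\Big|\dot\omega-\frac{g\,\mathrm D\Theta}\tau\Big|^2d\tau\ge0.$$

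Equality holds for a nonzero solution of $\tau\dot\omega=(g\,\mathrm D\Theta)(\omega)$. This vector field is bounded, points radially outward and equals $x+O(|x|^3)$ near $0$. Such a solution therefore has $\omega_0=0$ and $|\dot\omega|\le C(1\wedge\tau^{-1})$, so it is admissible. Thus $h=1/\nu$, and the Brownian auxiliary process has upper exponent exactly $1+\nu$.

## 5. Consequences for MCMC

Regard $\Lambda$ as a function of the Wiener process $Z$ that drives (2.4). Consider the bridge update of Van der Meulen and Schauer (2018), with the model parameters held fixed. It proposes
$$Z^\circ=\sqrt\rho\,Z+\sqrt{1-\rho}\,W,\qquad\rho\in[0,1),$$
where $W$ is an independent Wiener process. The proposal is accepted with probability $1\wedge\Lambda(Z^\circ)/\Lambda(Z)$.

The invariant law $\pi$ has density $\Lambda$ with respect to Wiener measure. Start the chain from $\pi(\,\cdot\mid\Lambda\le1)$. Let $d_j$ be the total variation distance between $\mathbb P^\star$ and the law of the diffusion path after $j$ steps.

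**Corollary 5.1.** *Write $\kappa=\kappa_+$.*

*(a) If $\rho=0$, then $d_j=O(j^{-\nu})$ for all $0<\nu<1/\kappa$.*

*(b) If $\kappa>0$, then for every $\rho\in[0,1)$ the bound $d_j=O(j^{-\nu})$ fails whenever*
$$\nu>\frac{1+\rho\kappa}{(1-\rho)\kappa}.$$

*(c) If $\rho=0$ and $\kappa=h>0$, then $d_j=j^{-1/h+o(1)}$.*

In particular, if some $U_i$ is positive at a single point, no linear auxiliary process and no value of $\rho$ gives geometric convergence.

*Proof.* (a) We use the common-draws coupling, as in Deligiannidis et al. (2024). Run a stationary copy with the same proposals and uniform variables. The chains meet as soon as the one with the larger initial weight $w$ accepts. At each step this has probability
$$\mathbb E^\circ[1\wedge\Lambda/w]\ge\frac1{C(1\vee w)}.$$
Therefore
$$d_j\le\mathbb E^\star\exp\Big(-\frac{j}{C(1\vee\Lambda)}\Big)\le C_\nu\,j^{-\nu}\,\mathbb E^\star(1\vee\Lambda)^\nu,$$
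and the last expectation is finite by Theorem 3.1.

(b) By Theorem 3.1, there is a sequence $w\to\infty$ along which $\mathbb P^\star(\Lambda>w)=w^{-1/\kappa+o(1)}$. Along it, $\mathbb P^\circ(\Lambda>w)\le w^{-1-1/\kappa+o(1)}$.

Nelson's (1973) hypercontractivity theorem states that, when $Z$ has Wiener law and $\nu>0$,
$$\mathbb E[f(Z)g(Z^\circ)]\le\|f\|_{L^{1+\nu}}\,\|g\|_{L^{1+\rho/\nu}}.$$
Take $f=\Lambda$, $g=\mathbf 1\{\Lambda>w\}$ and $\nu<1/\kappa$ arbitrarily close to $1/\kappa$. The left side is then the probability, under $\pi$, of proposing a weight above $w$.

The law of the chain is at most $C\pi$ at every step, and the initial weight is at most one. A union bound over the first $j$ proposals gives
$$d_j\ge w^{-1/\kappa+o(1)}-j\,w^{-\frac{1+\kappa}{\kappa(1+\rho\kappa)}+o(1)}.$$
Take $j=\lfloor w^\vartheta\rfloor$ with $0<\vartheta<(1-\rho)/(1+\rho\kappa)$. The second term is then negligible, so $d_j\ge j^{-1/(\kappa\vartheta)-o(1)}$ along these $j$. Let $\vartheta$ increase to its upper limit.

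(c) By (4.2), the argument in (b) applies to all large $w$, and hence to all large $j$. Combine this with (a). ∎

## 6. Proofs and Lemmas

### 6.1. Proof of Lemma 2.5

Let $K_+$ be the covariance of $(\tilde V_{i+1},\dots,\tilde V_n)$ given $\tilde X_{t_i}$; this block is absent if $i=n$. It is positive definite, because each $\tilde V_j$ is nondegenerate given the past up to $t_{j-1}$.

Given $\tilde X_t=x$, the vector $(\tilde V_i,\dots,\tilde V_n)$ is Gaussian. Its mean is affine in $x$, with coefficients that are Lipschitz in $t$. The first block of the mean is $(L_i+O(s))x+O(s)$.

If $i$ is noisy, the covariance is at least $\operatorname{diag}(\Sigma_i,K_+)$ and converges to this matrix as $s\downarrow0$. If $i$ is exact, the covariance and its inverse are
$$\begin{bmatrix}sI+O(s^2)&O(s)\\O(s)&K_++O(s)\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}I/s+O(1)&O(1)\\O(1)&K_+^{-1}+O(s)\end{bmatrix},$$
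and the determinant is $s^{m_i}(\det K_++O(s))$. Inserting these expressions in the Gaussian density gives all claims about $\tilde p$, $\tilde r$ and $\tilde H$.

For $p$, write the integration variable in Definition 2.2 as $x+\sqrt s\,u$. By (2.2),
$$s^{d/2}p(t,x;t_i,x+\sqrt s\,u)\to\varphi(u;a(t_i,y)),$$
locally uniformly in $u$ and with a Gaussian majorant. For noisy $i$, dominated convergence gives the claim.

For exact $i$, the integral is over the plane $\{Lu=-z/\sqrt s\}$. Hence $s^{m_i/2}p(t,x)$ converges to $\varphi(\bar z;La(t_i,y)L')\,p(t_i,y)$. Since $Ly=v_i$, this covariance is $I$ by (2.3). ∎

### 6.2. Proof of Lemma 3.3

We argue by induction over the intervals.

(a) If $\psi$ is smooth, nonnegative and nondecreasing on $[t_{i-1},t]$, integration by parts gives
$$\int_{t_{i-1}}^t\psi\,dM=\psi(t_{i-1})(M_t-M_{t_{i-1}})+\int_{t_{i-1}}^t(M_t-M_u)\,d\psi(u).$$
Inserting the Hölder bound and integrating by parts again, we get
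$$\Big|\int_{t_{i-1}}^t\psi\,dM\Big|\le\xi\int_{t_{i-1}}^t(t-u)^{-11/20}\psi(u)\,du.\tag{6.1}$$

On an exact interval, $L\Pi=L$ gives $d(LN)=-(k+1/s)LN\,dt+L\,dM$. Thus
$$LN_t=\psi(t_{i-1})LN_{t_{i-1}}+L\int_{t_{i-1}}^t\psi\,dM,\qquad\psi(u)=e^{-k(t-u)}\frac{s}{t_i-u}.\tag{6.2}$$
By (6.1), the integral is bounded by
$$\xi\int_0^\infty y^{-11/20}e^{-ky}\frac s{s+y}\,dy\le C\xi\min(k^{-1},s)^{9/20}\le C\xi k^{-1/20}s^\theta.$$
Together with $\psi(t_{i-1})\le Cs$ and the induction hypothesis, this bounds $s^{-\theta}|LN_t|$.

On either type of interval,
$$N_t=e^{-k(t-t_{i-1})}N_{t_{i-1}}+\int_{t_{i-1}}^te^{-k(t-u)}\Big(dM_u-\frac{\Pi N_u}{t_i-u}\,du\Big).$$
The integral against $M$ is $O(\xi k^{-9/20})$ by (6.1). Also $|\Pi N|\le C|LN|$, and $s^{\theta-1}$ is integrable. This gives the bound on $|N_t|$ and the existence of the limit at $t_i$.

(b) Put $\gamma=x-N$ and $\zeta=z(\gamma)$. In this part, constants may depend on the path and on $k$. On a noisy interval $|\dot\gamma|\le C(1+|\gamma|+|f|)$, and Gronwall's lemma suffices.

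On an exact interval, with $a=a(t,x_t)$, Lemma 2.5 gives
$$\dot\gamma=-aL'\zeta/s+g,\qquad g=aL'\big((LaL')^{-1}-I\big)LN/s+f+O(1+|\gamma|).$$
By (2.5) and part (a),
$$|g|\le C\big(|\gamma|+|\zeta|s^{\theta-1}+s^{2\theta-1}+|f|\big).$$
As $LaL'$ is uniformly positive definite, for a sufficiently large $C_1$ we have almost everywhere
$$\frac d{dt}\big(|\gamma|+C_1|\zeta|\big)\le-|\zeta|/s+C|g|.$$
By Gronwall's lemma, $\gamma$ is bounded and both $g$ and $\zeta/s$ are integrable. Hence $\gamma$ has a limit at $t_i$. Integrability of $\zeta/s$ forces $\zeta\to0$.

Now (2.5) gives $LaL'\to I$. Close to $t_i$ we therefore have
$$\frac d{dt}\frac{|\zeta|^2}s\le-\frac34\frac{|\zeta|^2}{s^2}+C\frac{|\zeta|}s|g|\le-\frac12\frac{|\zeta|^2}{s^2}+C\big(s^{4\theta-2}+|f|^2\big).$$
The last term is integrable. Thus $\zeta/s\in L^2$, and consequently $\dot\gamma\in L^2$. ∎

### 6.3. Proof of Lemma 3.4

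The formula for $f$ follows from $dx=\dot\gamma\,dt+dN$. We suppress time arguments and put
$$\chi=(|z(x)|+s)\,\frac{|LN|}s\le\varepsilon s^\theta\Big(1+\frac{|\zeta|}s\Big)+\varepsilon^2s^{2\theta-1}.$$
Since $s^{2\theta-1}\in L^2$ and $s^{3\theta-2}\in L^1$, (3.2) gives
$$\|\chi\|_2\le C(\varepsilon+\varepsilon^2)\sqrt E,\qquad\|\chi\,LN/s\|_1\le C(\varepsilon^2\sqrt E+\varepsilon^3).\tag{6.3}$$
By Lemma 2.5,
$$\tilde r(x)=\tilde r(\gamma)-\tilde HN,\qquad\tilde HN=L'LN/s+O(\varepsilon),\qquad\|\tilde HN\|_1\le C\varepsilon.\tag{6.4}$$

*First estimate.* The trace terms along $x$ and $\gamma$ both integrate to $O(\sqrt E+\varepsilon)$. By (2.1), which also holds for $\tilde q_i$, the noise terms differ by $O((\sqrt E+\varepsilon)(1+\varepsilon))$. The drift terms of $G$ differ by at most
$$C\varepsilon|\tilde r(\gamma)|+C(\sqrt E+\varepsilon)|\tilde HN|.$$

Twice the difference of the quadratic terms equals
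$$\tilde r(\gamma)'\big(a(x)-a(\gamma)\big)\tilde r(\gamma)-\big(\tilde r(x)+\tilde r(\gamma)\big)'\big(a(x)-\tilde a\big)\tilde HN.$$
Here $\tilde r(x)+\tilde r(\gamma)=-L'(2\zeta+LN)/s+O(\sqrt E+\varepsilon)$. By (2.5), the display is bounded in absolute value by
$$C\varepsilon|\tilde r(\gamma)|^2+C\,\frac{|\zeta|+|LN|}{s}\,(\chi+\varepsilon)+C(\sqrt E+\varepsilon)|\tilde HN|.$$
By (3.2), (6.3), (6.4) and the Cauchy–Schwarz inequality, these bounds integrate to $O(\mathcal R)$.

*Second estimate.* Put $f_0=\dot\gamma-(b+a\tilde r)(\gamma)$, so that $\|f_0\|_2\le C\sqrt E$. We have
$$f-f_0=-kN+\big(a(x)\tilde H-\Pi(x)/s\big)N-\big(b(x)-b(\gamma)\big)-\big(a(x)-a(\gamma)\big)\tilde r(\gamma).$$
The second term equals $aL'(I-(LaL')^{-1})LN/s+O(\varepsilon)$, which is $O(\chi+\varepsilon)$ by (2.5). Hence
$$\|f-f_0\|_2\le Ck\varepsilon+C(\varepsilon+\varepsilon^2)\sqrt E.$$
Since $a^{-1}$ is bounded and Lipschitz, it follows that
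$$\int_0^T|f|^2_{a(x)}\,dt=\int_0^T|f_0|^2_{a(\gamma)}\,dt+O(\mathcal R).$$

It remains to evaluate the last integral. By (2.6),
$$(\dot\gamma-\tilde b)'\tilde r-\tfrac12\tilde r'\tilde a\tilde r=\frac d{dt}\tilde R(t,\gamma_t)-\tfrac12\operatorname{tr}(\tilde a\tilde H).$$
The trace is $m_i/s+O(1)$ on exact intervals and $O(1)$ on noisy ones. Integrate over each interval and use Lemma 2.5, with $\bar z=0$ in the exact case. The logarithmic singularities cancel and the boundary values telescope. This leaves
$$\int_0^T\big((\dot\gamma-\tilde b)'\tilde r-\tfrac12\tilde r'\tilde a\tilde r\big)\,dt=\sum_{i\text{ noisy}}\log\tilde q_i(v_i-L_i\gamma_{t_i})+O(1),$$
uniformly in $\gamma$.

Expanding the square gives
$$\tfrac12|f_0|_a^2=\tfrac12|\dot\gamma-b|_a^2+(b-\tilde b)'\tilde r+\tfrac12\tilde r'(a-\tilde a)\tilde r-\big((\dot\gamma-\tilde b)'\tilde r-\tfrac12\tilde r'\tilde a\tilde r\big).$$
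The two middle terms are $G$ without its trace term, and that term integrates to $O(\sqrt E)$. Therefore
$$\frac12\int_0^T|f_0|_a^2\,dt=\mathcal A(\gamma)+F(\gamma)+O(\sqrt E).\qquad∎$$

### 6.4. Proof of Theorem 3.1(a)

Fix $i$ and a starting point $x$ at time $t_{i-1}$; constants may depend on $x$. Let $P^\star$ and $P^\circ$ be the resulting laws on $[t_{i-1},t_i]$. Write $X$ for the coordinate process and put $\varrho=p/\tilde p$.

For $t<t_i$, Girsanov's theorem, Itô's formula for $\tilde R$ and (2.6) show that the laws are equivalent up to time $t$, with density
$$\frac{\varrho(t,X_t)}{\varrho(t_{i-1},x)}\exp\int_{t_{i-1}}^tG(u,X_u)\,du.\tag{6.5}$$
This is the computation of Schauer et al. (2017, Proposition 1).

We claim that under both laws $G(t,X_t)$ is almost surely integrable and $z(X_t)/\sqrt s$ is tight as $t\uparrow t_i$. Only exact $i$ needs an argument.

Under $P^\star$, the density of $X_t$ is $p(t_{i-1},x;t,y)\,p(t,y)/p(t_{i-1},x)$. For $t$ near $t_i$, (2.2) bounds it by
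$$Cs^{-m_i/2}\exp\big(-|y|^2/C-|z(y)|^2/(Cs)\big).$$
This gives tightness. By (3.3), it also shows that $|G(t,X_t)|$ has mean $O(s^{-1/2})$.

Under $P^\circ$, apply Lemma 3.3 from time $t_{i-1}$, with $f=0$ and $k=1$. Then $z(X_t)=\zeta_t+LN_t$ with $\zeta_t=o(\sqrt s)$. By (6.2) and the Itô isometry, $|LN_t|^2$ has mean $O(s)$, which gives tightness. Moreover, almost surely the path is bounded and $z(X_t)=O(s^\theta)$. So $G$ is integrable by (3.3), and the claim is proved.

By Lemma 2.5, the density (6.5) now converges in probability under both laws to
$$\frac{\varrho(t_i,X_{t_i})}{\varrho(t_{i-1},x)}\exp\int_{t_{i-1}}^{t_i}G(u,X_u)\,du,$$
multiplied by $(q_i/\tilde q_i)(v_i-L_iX_{t_i})$ if $i$ is noisy. This limit is finite and positive.

Two measures that are equivalent along a filtration, and whose density process has a finite positive limit under both, are equivalent on the generated $\sigma$-field, with the limit as density (Durrett, 2019, Theorem 4.3.5). Since paths are continuous, this $\sigma$-field is the Borel $\sigma$-field of $C([t_{i-1},t_i],\mathbb R^d)$.

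Finally, $\mathbb P^\star$ and $\mathbb P^\circ$ are the concatenations of these kernels. Multiplying the densities over $i$ and using $\varrho(T,\cdot)=1$ gives the result. ∎
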